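# Exact-Quantile Matrix Empirical Bernstein Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix empirical Bernstein inequalities of Wang and Ramdas, and their intrinsic-dimension refinements, match an oracle Bernstein bound to first order. That bound can exceed the true quantile of the error by a factor of order $\sqrt{\log d}$. We prove two finite-sample inequalities that match the quantile itself. For independent matrices, our data-driven radius is within $\tilde O(1/n)$ of the exact error quantile of a randomly weighted mean, whose variance is inflated by an arbitrarily small fixed amount. The result needs no condition on the covariance, and is dimension-free given a Frobenius norm bound. For the plain sample mean the gap is $\tilde O(n^{-3/4})$. Our second inequality allows martingale dependence and bounded stopping times, and attains the central limit quantile in fixed dimension.

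## 1 Introduction

How small can a finite-sample confidence radius for the mean of bounded random matrices be when their law is unknown? We show that it can be almost as small as when the law is known.

### 1.1 Background: Sharp Matrix Empirical Bernstein Inequalities

Let $X_1,\dots,X_n$ be i.i.d. symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, mean $M$, variance $V=\mathbb E(X_1-M)^2$ and average $\bar X_n$. By the matrix Bernstein inequality (Tropp, 2012), with probability at least $1-\alpha$,
$$\lambda_{\max}(\bar X_n-M)\le\sqrt{2\|V\|\log(d/\alpha)/n}+O(\log(d/\alpha)/n).$$
An empirical Bernstein (EB) inequality replaces the right side by an observable radius $D_n$.

Wang and Ramdas (2024, Theorem 3.1 and Corollary 4.3) extended the scalar EB inequalities of Maurer and Pontil (2009) and Waudby-Smith and Ramdas (2024) to matrices. Their first inequality treats independent data and has an $\tilde O(1/n)$ remainder. Their second treats a weighted mean under martingale dependence. Both are *sharp* in the sense that
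$$\sqrt n\,D_n\to\sqrt{2\|V\|\log(d/\alpha)}\quad\text{almost surely.}\tag{1}$$
The best subsequent result we know is that of Martinez-Taboada and Ramdas (2026a, Theorem 5.6). For independent data with a known Frobenius norm bound, it replaces $d$ by $\operatorname{tr}V/\|V\|$ in the two-sided form of (1).

These limits inherit the slack of the Chernoff method, so we use a stricter benchmark. Write
$$q_\alpha(T)=\inf\{t:\mathbb P(T>t)\le\alpha\},\qquad\lambda_+=\max(\lambda_{\max},0).$$
The *oracle radius* of an estimator $\hat M$ is $q_\alpha(\lambda_+(\hat M-M))$. It is the smallest valid nonnegative constant radius, and it depends on the whole law of the data.

For the sample mean, $\sqrt n$ times the oracle radius tends to $z_\alpha=q_\alpha(\lambda_{\max}(G))$, where $G$ is the Gaussian limit of $\sqrt n(\bar X_n-M)$ and $\alpha\le1/2$. This constant is strictly below (1) whenever $V\ne0$ (Section 5.1).

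### 1.2 Our Contributions: Matching the Exact Quantile

Our first result has the oracle radius as its leading term and keeps a remainder of Bernstein order.

**Proposition 1.1** (Theorem 3.2 and Corollary 3.3, abridged). *Let $X_1,\dots,X_n$ be independent, with eigenvalues in $[0,1]$ and common mean $M$, and let $0<\varepsilon\le1/2$. There are a weighted mean $\hat M$, built from random weights of mean $1$ and variance at most $\varepsilon^2/3$, and an observable $D_n$ with $\mathbb P(\lambda_{\max}(\hat M-M)>D_n)\le\alpha$. With probability at least $1-\alpha/n^2$,*
$$D_n\le q_\alpha\big(\lambda_+(\hat M-M)\big)+O\Big(\frac{\log^3(n/\alpha)\log(nd/\alpha)}{\varepsilon n}\Big).$$
*Here $d$ may be replaced by any known bound $H^2\ge1$ on $\|X_i-M\|_F^2$. For i.i.d. data and $\varepsilon=n^{-1/4}/2$, we have $\sqrt nD_n\to z_\alpha$ almost surely.*

Our second result reaches the same constant without independence.

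**Proposition 1.2** (Theorem 4.2 and Corollary 4.3, abridged). *For matrices with eigenvalues in $[0,1]$ and common conditional mean $M$, there is an observable radius that is valid simultaneously at all times $t\le n$. If the conditional covariance is constant and $\lceil\sqrt n\rceil$ pilot observations are used for tuning, then $\sqrt nD_n\to z_\alpha$ almost surely.*

Related work is discussed in Section 5, and the limitations of these results in Section 6.

## 2 Preliminaries

**Notation.** Throughout, $n\ge2$ and $0<\alpha\le1/2$. The space $\mathcal S_d$ of real symmetric matrices has spectral norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. The operator $B\mapsto\operatorname{tr}(AB)A$ on $\mathcal S_d$ is written $A\otimes A$. Norms and the order $\preceq$ for such operators refer to the Frobenius inner product. For $\Gamma\succeq0$, let $G_\Gamma$ be a centered Gaussian matrix with covariance operator $\Gamma$, and put $z_\alpha(\Gamma)=q_\alpha(\lambda_{\max}(G_\Gamma))\ge0$. Finally, $g(s)=e^s-1-s$.

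**Two known results.** Stahl (2013) proved that for $A,B\in\mathcal S_d$ there is a positive measure $\nu$ on $[-\|B\|,\|B\|]$ with
$$\operatorname{tr}e^{A+zB}=\int e^{zt}\,d\nu(t).\tag{2}$$

We also use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). Let $Q$ be a bounded function of independent variables, and let $Q_i$ be any bounded function of all but the $i$th. Then, for $s\in\mathbb R$,
$$s\,\mathbb E[Qe^{sQ}]-\mathbb Ee^{sQ}\log\mathbb Ee^{sQ}\le\sum_i\mathbb E\big[e^{sQ}g(-s(Q-Q_i))\big].\tag{3}$$

**A dimension-free potential.** Hsu et al. (2012) and Minsker (2017) remove the ambient dimension by working with $\operatorname{tr}g$, and we do the same. For $\kappa\ge1$ and $\theta>0$, set
$$Z_\theta(A)=2\kappa+2\operatorname{tr}g(\theta A),\qquad|B|_\kappa=\max\big(\|B\|,\|B\|_F/\sqrt\kappa\big).$$
The next lemma is proved in Appendix A.1.

**Lemma 2.1.**

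*(a) We have $Z_\theta(A)\ge e^{\theta\lambda_+(A)}$. If $\theta\|A\|_F\le\sqrt\kappa$, then $Z_\theta(A)\le3\kappa e^{\theta\lambda_+(A)}$.*

*(b) For $k\ge1$, the $k$th derivative at $0$ of the entire function $z\mapsto Z_\theta(A+zB)$ has modulus at most $2(\theta|B|_\kappa)^kZ_\theta(A)$.*

*(c) Let $Y_i$ be independent centered matrices with $\|Y_i\|\le a_i$, and let $\tau_i\ge\max(\|\mathbb EY_i^2\|,\operatorname{tr}\mathbb EY_i^2/\kappa)$. For $s>0$,*
$$\mathbb Ee^{s\|\sum_iY_i\|}\le4\kappa\prod_i\big(1+2\tau_ig(sa_i)/a_i^2\big).$$
*If $|Y_i|_\kappa\le a_i$, the left side is at most $4\kappa\exp(2s^2\sum_ia_i^2)$.*

## 3 First Inequality: Matched Weights

A weighted mean has error close to $n^{-1}\sum_iv_i(X_i-M)$, where $\mathbb Ev_i=1$. A bootstrap can simulate $n^{-1}\sum_iw_i(X_i-M)$ when $\mathbb Ew_i=0$, because the unknown $M$ then nearly cancels. The summands are centered, so the first moment of the weights does not affect a Lindeberg comparison of the two sums. Only the higher moments matter.

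For the sample mean, $v_i=1$, one can match the second and third moments (Mammen, 1993; Deng and Zhang, 2020). One cannot go further, since $\mathbb Ew^2=\mathbb Ew^3=\mathbb Ew^4=1$ forces $w=1$. Our main observation is that reweighting a small fraction of the data allows *any* number of moments to be matched.

Fix $\varepsilon\in(0,1/2]$ and put
$$N=\lceil\log(72n^2/\alpha)\rceil\ge7,\qquad b=N^3/\varepsilon,\qquad p=\varepsilon^2/b^2.$$

*The bootstrap weight.* Let $y_0$ be the centered variable with values $(2\pm\sqrt{31})/3$. Let $y$ be distributed as $y_0$ with probability $1-p$, and equal $\pm b$ with probability $p/2$ each. With an independent $u\sim\mathrm{Unif}[0,1]$, set $w_0=uy_0$ and $w=uy$.

*The estimator weight.* For a polynomial $\pi$, let $\Lambda(\pi)=\mathbb E\pi(w_0/b)-\pi(1/b)+\pi'(0)/b$. With $P_j$ the Legendre polynomials, define
$$f=\sum_{j=0}^{N-1}(2j+1)\Big[\frac{1-p}{p}\Lambda(P_j)+\frac{P_j'(0)}b\Big]P_j.$$
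With probability $1-p$, let $v=1$. Otherwise draw $v/b$ from the density $(1+f)/2$ on $[-1,1]$.

**Lemma 3.1.** *The function $(1+f)/2$ is a probability density on $[-1,1]$. Moreover $|v|,|w|\le b$, $\mathbb Ev=1$, $\mathbb Ew=0$, $\operatorname{Var}v=\varepsilon^2/3-p$, and*
$$\mathbb Ev^k=\mathbb Ew^k\qquad(2\le k<N).$$

The proof is in Appendix A.2. Draw independent copies $v_i,w_i$, independent of the data $X=(X_1,\dots,X_n)$, and define
$$\hat M=\bar X_n+\frac1n\sum_{i=1}^nv_i(X_i-\bar X_n),\qquad T^*=\lambda_+\Big(\frac1n\sum_{i=1}^nw_i(X_i-\bar X_n)\Big).$$
Let $r_\alpha=q_\alpha(\lambda_+(\hat M-M))$ be the oracle radius, with probability taken over data and weights. Let $r^*_\alpha=q_\alpha(T^*\mid X)$, which is a function of the data.

**Theorem 3.2** (First exact-quantile EB inequality). *Let $X_1,\dots,X_n\in\mathcal S_d$ be independent with common mean $M$. Suppose $\|X_i-M\|\le1$ and $\|X_i-M\|_F\le H$, where $H\ge1$. Put $L=N+\log(4n^2H^2)$ and*
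$$D_n^{(1)}=r_\alpha^*+\frac{70N^3L}{\varepsilon n}.$$
*Then*
$$\mathbb P\big(\lambda_{\max}(\hat M-M)>D_n^{(1)}\big)\le\alpha.\tag{4}$$
*Further, with probability at least $1-\alpha/n^2$,*
$$r_\alpha\le D_n^{(1)}\le r_\alpha+\frac{140N^3L}{\varepsilon n}.\tag{5}$$

*Proof sketch.* We smooth the indicator of $\{\lambda_+>t\}$ so that it is bounded and analytic in each weight on a disc of radius $3b$. By Lemma 3.1, exchanging one $v_i$ for $w_i$ then costs $O(3^{-N})$. This compares the error with the bootstrap averaged over the data.

Next, an integration by parts in $u$ shows that the squared effects of deleting single observations on the smoothed bootstrap quantile sum to $O(b^2L/n^2)$. By (3), that quantile fluctuates by only $O(bL/n)$. Appendix A.3 gives the complete proof. ∎

For eigenvalues in $[0,1]$, one may take $H=\sqrt d$. The variances need not be equal. Applying the theorem to $\operatorname{diag}(X_i,-X_i)$, with $\sqrt2H$ in place of $H$, gives the same statement for $\|\hat M-M\|$.

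The proof leaves an error probability of at least $\alpha/(10n)$ unused. So (4) remains true if $r_\alpha^*$ is replaced by a Monte Carlo upper bound on it that fails with at most this probability.

For a fixed i.i.d. law and fixed $\varepsilon$, the Lindeberg central limit theorem gives $\sqrt n\,r_\alpha\to\sqrt{1+\varepsilon^2/3}\,z_\alpha$. Letting $\varepsilon$ shrink removes this factor, and also lets us center the bound at the sample mean.

**Corollary 3.3** (Sample mean). *In the setting of Theorem 3.2, let $\bar D_n=D_n^{(1)}+\|\hat M-\bar X_n\|$ and $\sigma^2=n^{-1}\sum_i\|\mathbb E(X_i-M)^2\|$. Then $\mathbb P(\lambda_{\max}(\bar X_n-M)>\bar D_n)\le\alpha$. With probability at least $1-\alpha/n^2$, both $D_n^{(1)}$ and $\bar D_n$ differ from $q_\alpha(\lambda_+(\bar X_n-M))$ by at most*
$$4\varepsilon\sigma\sqrt{L/n}+\frac{155N^3L}{\varepsilon n}.\tag{6}$$
*For $\varepsilon=n^{-1/4}/2$, this is $\tilde O(n^{-3/4})$. With this choice, fixed $H$, and i.i.d. data with covariance operator $\Gamma_\star$, both $\sqrt nD_n^{(1)}$ and $\sqrt n\bar D_n$ converge almost surely to $z_\alpha(\Gamma_\star)$.*

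The proof is in Appendix A.4.

## 4 Second Inequality: A Covariance Budget

Under dependence we fix a covariance budget $\Gamma$ in advance and subtract from it the quadratic variation of the data. We then track the probability that a Gaussian matrix with the remaining covariance would carry the sum over a threshold. Martinez-Taboada and Ramdas (2026b) obtain efficient scalar intervals by tracking a Gaussian rejection probability, and we borrow that principle.

In this section $(X_t)$ is adapted to a filtration $(\mathcal F_t)$, has eigenvalues in $[0,1]$, and satisfies $\mathbb E[X_t\mid\mathcal F_{t-1}]=M$. The operator $\Gamma\succeq0$ is $\mathcal F_0$-measurable. Write
$$\xi_t=X_t-M,\qquad S_t=\sum_{i\le t}\xi_i,\qquad R_t=\Gamma-\sum_{i\le t}\xi_i\otimes\xi_i.$$

**Lemma 4.1.** *For $\theta\in(0,1/8]$ and an $\mathcal F_0$-measurable real $r$, define*
$$\Psi(A)=\frac{\operatorname{tr}e^{\theta(A-rI)}}{1+\operatorname{tr}e^{\theta(A-rI)}},\qquad\Phi(A,R)=\mathbb E_G\Psi(A+G_R).$$
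*Let $K_t=\Phi(S_t-50\theta^2tI,R_t)$ if $R_t\succeq0$, and $K_t=0$ otherwise. Then $(K_t)$ is a nonnegative supermartingale.*

The proof is in Appendix A.5. Let $C_t=\sum_{i\le t}(X_i-\bar X_t)\otimes(X_i-\bar X_t)$, which is observable.

**Theorem 4.2** (Second exact-quantile EB inequality). *Let $\ell=\log(4dn^2/\alpha)$ and $a=\alpha(1-1/n)$. If $C_t+4d\ell\,\mathrm{Id}\preceq\Gamma$, set*
$$D_t^{(2)}=\frac{z_a(\Gamma)+\sqrt{2\ell\|\Gamma-C_t\|}+17n^{1/3}\ell^{2/3}}t.$$
*Otherwise set $D_t^{(2)}=2\sqrt{\ell/t}$. Then*
$$\mathbb P\big(\exists\,t\le n:\ \lambda_{\max}(\bar X_t-M)>D_t^{(2)}\big)\le\alpha.$$
*In particular, the bound holds at every stopping time in $\{1,\dots,n\}$.*

*Proof.* Condition on $\mathcal F_0$. We may assume $\ell\le n$, since otherwise $D_t^{(2)}>1$.

By (2), for $s>0$ the $k$th derivative of $z\mapsto\operatorname{tr}e^{s(A+z\xi_t)}$ has modulus at most $s^k$ times the function. Hence
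$$\mathbb E[\operatorname{tr}e^{sS_t}\mid\mathcal F_{t-1}]\le(1+g(s))\operatorname{tr}e^{sS_{t-1}}\le e^{s^2}\operatorname{tr}e^{sS_{t-1}},$$
and likewise for $-S_t$. By Markov's inequality, outside an event of probability $2nde^{-\ell}$ we have $\|S_t\|\le2\sqrt{t\ell}$ for all $t\le n$. This settles the second case in the definition of $D_t^{(2)}$. In the first case it gives $0\preceq R_t\preceq\Gamma-C_t$, because $R_t=\Gamma-C_t-S_t\otimes S_t/t$ and $\|S_t\|_F^2/t\le4d\ell$.

Apply Lemma 4.1 with $\theta=(\ell/n)^{1/3}/8$ and $r=z_a(\Gamma)+\ell/\theta$. Then
$$K_0\le a+de^{-\ell},\qquad 2\ell/\theta+50n\theta^2\le17n^{1/3}\ell^{2/3}.$$
Suppose the bound fails at a time $t$ in the first case, and let $x$ be a top unit eigenvector of $S_t$. With Gaussian probability at least $1-e^{-\ell}$, we have $x^{\mathsf T}G_{R_t}x\ge-\sqrt{2\ell\|R_t\|}$, and then
$$\lambda_{\max}(S_t-50\theta^2tI+G_{R_t})\ge r+\ell/\theta.$$
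Thus $K_t\ge1-2e^{-\ell}$. By Ville's inequality, this happens for some $t$ with probability at most
$$(a+de^{-\ell})/(1-2e^{-\ell})\le a+3de^{-\ell}.$$
The total error probability is at most $a+(2n+3)de^{-\ell}\le\alpha$. ∎

**Corollary 4.3.** *Consider a sequence as above with fixed $d$ and constant conditional covariance operator $\Gamma_\star$. Compute $C_m$ from its first $m=\lceil\sqrt n\rceil$ terms and call the result $C^{\rm pilot}$. Apply Theorem 4.2 to the next $n$ terms with $\Gamma=n(C^{\rm pilot}/m+m^{-1/3}\mathrm{Id})$. Then $\sqrt nD_n^{(2)}\to z_\alpha(\Gamma_\star)$ almost surely.*

The proof is in Appendix A.6.

## 5 Comparisons

### 5.1 Matrix EB Inequalities

The constant $z_\alpha$ improves on (1) for every law with $V\ne0$. Indeed, $\mathbb P(\lambda_{\max}(G)\ge z_\alpha)\ge\alpha$, so for $s>0$,
$$\alpha e^{sz_\alpha}<\mathbb Ee^{s\lambda_{\max}(G)}\le de^{s^2\|V\|/2}.$$
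The last step is the Gaussian series bound of Tropp (2012). Optimizing over $s$ gives $z_\alpha<\sqrt{2\|V\|\log(d/\alpha)}$.

No smaller constant is possible for the sample mean. If a valid radius satisfies $\sqrt nD_n\to c$ in probability, the central limit theorem gives $\mathbb P(\lambda_{\max}(G)>c')\le\alpha$ for every $c'>c$. Hence $c\ge z_\alpha$.

For fixed $\varepsilon$, the remainder in (5) is optimal up to logarithms. Bernoulli$(1-\beta)$ data are all equal to $1$ with probability $(1-\beta)^n$, and then $\hat M-M=\beta$. A valid radius that is a function of the data must therefore be at least $1-\alpha^{1/n}\sim\log(1/\alpha)/n$ on this sample. Yet the point mass at $1$ has oracle radius zero.

The gain over intrinsic-dimension bounds can be arbitrarily large.

**Example 5.1** (Covariance estimation). Let $X_i=x_ix_i^{\mathsf T}$ for i.i.d. vectors with $\|x_i\|\le1$. Then $H=\sqrt2$ is admissible, and the remainders in (5) and (6) are bounded independently of $d$.

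If $x_i$ is uniform on the sphere, then $V=(d^{-1}-d^{-2})I$ has intrinsic dimension $d$. As $d\to\infty$, the limits of Wang and Ramdas (2024) and of Martinez-Taboada and Ramdas (2026a) are both $(1+o(1))\sqrt{2\|V\|\log d}$. By orthogonal invariance, $G$ is a multiple of a traceless GOE matrix. Our limit is therefore $(2+o(1))\sqrt{\|V\|}$, in both the one-sided and the two-sided form.

### 5.2 Gaussian Comparison and Resampling

For scalars, finite-sample intervals of central limit width were given by Austern and Mackey (2022), and under martingale dependence by Martinez-Taboada and Ramdas (2026b).

For matrices, Brailovskaya and van Handel (2024) and Tropp (2026) compare a sum with its Gaussian counterpart. We borrow from the latter the use of (2) within Lindeberg's method. Their bounds involve the unknown covariance. They also contain a weak-variance term of order $n^{-1/2}$, so they do not identify the quantile.

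Adding an explicit remainder to a resampled quantile goes back to Arlot et al. (2010). Their quantile method assumes symmetric data, as does that of Zinovev (2026). Lopes (2022) analyzes the bootstrap for the operator norm of covariance errors under eigenvalue decay. Chernozhukov et al. (2026) obtain nearly root-$n$ Gaussian approximation over rectangles for arbitrary correlations, which corresponds to diagonal matrices. Theorem 3.2 needs no symmetry, spectral decay or commutativity, and its proof uses no Gaussian approximation.

## 6 Summary

We have replaced the Bernstein constant in matrix EB inequalities by the quantile of the error. For independent data, the radius matches the oracle radius of a lightly reweighted mean up to $\tilde O(1/n)$. Under martingale dependence, it attains the optimal first-order constant.

Our radii require simulation, and the numerical constants are large, so we claim no gain at moderate sample sizes. The second inequality has a finite horizon and a constant conditional mean. Its limit assumes a constant conditional covariance operator, whereas Wang and Ramdas need only a constant $V$. We leave open whether the $\tilde O(1/n)$ remainder holds for the unweighted mean, and whether it can be attained under martingale dependence.

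## A Additional Proofs

### A.1 Proof of Lemma 2.1

Part (a) follows from the scalar bounds $e^s\le2g(s)+2$ and $g(s)\le\frac12s^2e^{\max(s,0)}$. The first of these also gives, for $C\succeq0$,
$$\operatorname{tr}(e^{\theta A}C)\le\max(\|C\|,\operatorname{tr}C/\kappa)\,Z_\theta(A).\tag{7}$$

For (b), work in an eigenbasis of $A$, with eigenvalues $\lambda_j$. The second derivative of $\operatorname{tr}e^{\theta(A+zB)}$ at zero is
$$\theta^2\sum_{j,l}B_{jl}^2\int_0^1e^{\theta(s\lambda_j+(1-s)\lambda_l)}ds\le\theta^2\operatorname{tr}(e^{\theta A}B^2),$$
by convexity. So for $k\ge2$, (2) yields
$$\big|\partial_z^kZ_\theta(A+zB)|_{z=0}\big|\le2\theta^k\|B\|^{k-2}\operatorname{tr}(e^{\theta A}B^2),\tag{8}$$
and (7) gives the claim.

For $k=1$, use $|e^s-1|\le g(s)+\sqrt{2g(s)}$. For $s\ge0$ this follows from $g(s)\ge s^2/2$, and for $s<0$ from $g(s)\ge(1-e^s)^2/2$. With $t=\operatorname{tr}g(\theta A)$, Cauchy–Schwarz gives
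$$|\operatorname{tr}((e^{\theta A}-I)B)|\le\|B\|t+\|B\|_F\sqrt{2t}\le|B|_\kappa Z_\theta(A).$$
Multiplying by $2\theta$ finishes (b).

For (c), expand $Z_s(A+zY_i)$ in $z$ and set $z=1$. The linear term has mean zero, so (7) and (8) give
$$\mathbb EZ_s(A+Y_i)\le\big(1+2\tau_ig(sa_i)/a_i^2\big)Z_s(A).$$
Iterate from $Z_s(0)=2\kappa$, and apply (a) to both signs of the sum. For the last claim, take $\tau_i=a_i^2$ and use $1+2g(t)\le4\cosh t-3\le\cosh2t\le e^{2t^2}$. ∎

### A.2 Proof of Lemma 3.1

Since $y_0^2=\frac43y_0+3$, we have $\mathbb Ey_0^2=3$ and $\mathbb Ey_0^3=4$. Thus $\mathbb Ew_0=0$ and $\mathbb Ew_0^2=\mathbb Ew_0^3=1$, so $\Lambda$ vanishes on polynomials of degree at most three. Since $|y_0|\le3$, for $k\ge4$ we have
$$|\mathbb Ew_0^k-1|\le3^{k-1}/5+1\le7\cdot3^{k-4}.$$

Recall that $|P_j|\le1$ on $[-1,1]$ and $P_j'(0)=jP_{j-1}(0)$. Legendre's equation gives
$$P_j^{(k+2)}(0)=\big(k(k+1)-j(j+1)\big)P_j^{(k)}(0).$$
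Hence $|P_j^{(k)}(0)|\le N^k$ for $j<N$. As $N/b\le1/98$, Taylor expansion gives
$$|\Lambda(P_j)|\le\tfrac7{24}(N/b)^4e^{3N/b}\le\tfrac12(N/b)^4.$$
Using $\sum_{j<N}(2j+1)=N^2$, we obtain on $[-1,1]$
$$|f|\le\frac{N^6}{2pb^4}+\frac{N^3}b=\frac12+\varepsilon\le1.$$

By orthogonality, every polynomial $\pi$ of degree below $N$ satisfies
$$\frac12\int_{-1}^1\pi f=\frac{1-p}p\Lambda(\pi)+\frac{\pi'(0)}b.$$
Taking $\pi=1$ shows that $(1+f)/2$ is a density.

The law of $w/b$ is a mixture of the law of $w_0/b$ and the uniform law on $[-1,1]$, with proportions $1-p$ and $p$. The last display therefore gives
$$\mathbb E\pi(v/b)-\mathbb E\pi(w/b)=\pi'(0)/b.$$
Taking monomials proves the moment identities. Finally, $\mathbb Ev^2=\mathbb Ew^2=1-p+pb^2/3$. ∎

### A.3 Proof of Theorem 3.2

Set $\delta=e^{-N}\le\alpha/(72n^2)$, $\kappa=n^2H^2$ and $\theta=1/(8b)$. Then $L\ge9$ and $4\kappa e^{-L}=\delta$. Write $\xi_i=X_i-M$, so that $|\xi_i|_\kappa\le1$. Let
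$$S=\sum_i\xi_i,\qquad S_v=\sum_iv_i\xi_i,\qquad S_w=\sum_iw_i\xi_i,\qquad T=\lambda_+(\hat M-M).$$

Put $F=\theta^{-1}\log Z_\theta$. By Lemma 2.1(b), its directional derivatives satisfy $|\mathrm DF(A)[B]|\le2|B|_\kappa$. With $h(s)=1/(1+e^{-s})$, define
$$\Psi_t(A)=h(\theta(F(A)-t))=\frac{Z_\theta(A)}{Z_\theta(A)+e^{\theta t}}.$$
We shall use that $h'=h(1-h)\le1/4$ and that $\log h'$ is $1$-Lipschitz.

Let $\zeta$ be independent of everything else, with distribution function $h$. Set $W_v=F(S_v)+\zeta/\theta$ and $W_w=F(S_w)+\zeta/\theta$. Then $\mathbb P(W_v>t)=\mathbb E\Psi_t(S_v)$, and similarly for $w$.

**Step 1: smoothing and centering.** Both $S_v$ and $S_w$ have Frobenius norm at most $b\sqrt\kappa$. The event $|\zeta|\le N$ has probability at least $1-2\delta$. On it, Lemma 2.1(a) gives $|W_v-\lambda_+(S_v)|\le8bL$, and the same for $w$.

With $\bar v,\bar w$ the averages of the weights,
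$$n(\hat M-M)=S_v-(\bar v-1)S,\qquad\sum_iw_i(X_i-\bar X_n)=S_w-\bar wS.$$
By Lemma 2.1(c), the event $E=\{\|S\|\le\sqrt{8nL}\}$ has probability at least $1-\delta$. By Hoeffding's inequality, each of $|\bar v-1|$ and $|\bar w|$ exceeds $b\sqrt{2N/n}$ with probability at most $2\delta$. The product of these two bounds is at most $4bL$. Therefore
$$\mathbb P(|nT-W_v|>12bL)\le5\delta,\qquad\mathbb P(|nT^*-W_w|>12bL\mid X)\le4\delta\ \text{ on }E.\tag{9}$$

**Step 2: exchanging the weights.** For $A\in\mathcal S_d$ and complex $z$ with $|z|\le3b$, Lemma 2.1(b) gives
$$|Z_\theta(A+z\xi_i)-Z_\theta(A)|\le2(e^{3/8}-1)Z_\theta(A)<Z_\theta(A).$$
So $Z_\theta(A+z\xi_i)$ has positive real part on this disc. Hence $\Psi_t(A+z\xi_i)=\sum_kc_kz^k$ is analytic there, with modulus at most one. Cauchy's estimate gives $|c_k|\le(3b)^{-k}$.

Take $A=\sum_{j<i}w_j\xi_j+\sum_{j>i}v_j\xi_j$. The coefficients $c_k$ are independent of $(v_i,w_i)$. The coefficient $c_1$ is linear in $\xi_i$, which is centered and independent of $A$, so $\mathbb Ec_1=0$. By Lemma 3.1, replacing $v_i$ by $w_i$ changes the expectation by at most $2\sum_{k\ge N}3^{-k}\le3\delta$. Summing over $i$ gives
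$$\sup_t|\mathbb P(W_v>t)-\mathbb P(W_w>t)|\le3n\delta.\tag{10}$$

**Step 3: concentration of the smoothed bootstrap quantile.** Fix $a\in[\alpha/2,3/4]$, and write $\mathbb E_w$ for expectation given $X$. The functions
$$U(t)=\mathbb E_w\Psi_t(S_w),\qquad U_i(t)=\mathbb E_w\Psi_t(S_w-w_i\xi_i)$$
decrease smoothly and strictly from $1$ to $0$. Define $Q=Q(a)$ and $Q_i$ by $U(Q)=U_i(Q_i)=a$. Then $Q_i$ does not depend on $X_i$. Removing a summand changes $F$ by at most $2b$, so $|Q-Q_i|\le2b$.

Let $J=h'(\theta(F(S_w)-Q))$ and $m=\mathbb E_wJ$. Removing a summand changes $\Psi_Q(S_w)$ by at most $(e^{1/4}-1)J\le J$. The Efron–Stein inequality, applied to the weights, gives
$$a(1-a)-m=\operatorname{Var}_w\Psi_Q(S_w)\le n\,\mathbb E_wJ^2\le nm.$$
Hence $m\ge a(1-a)/(n+1)\ge\delta$.

For $t$ between $Q$ and $Q_i$, the numbers $\theta(F(S_w-w_i\xi_i)-t)$ and $\theta(F(S_w)-Q)$ differ by at most $1/2$. So $|U_i'(t)|\ge\theta me^{-1/2}$. Put $\Delta_i=U(Q)-U_i(Q)$, which equals $U_i(Q_i)-U_i(Q)$. Then
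$$|Q-Q_i|\le\frac{e^{1/2}|\Delta_i|}{\theta m}.\tag{11}$$

We now bound all the $\Delta_i$ together. Recall that $w_i=u_iy_i$, and put $\phi_i=(1-u_i)y_i$. The $\phi_i$ are independent, centered and bounded by $b$. For smooth $\psi$, integration by parts in $u_i$ gives $\mathbb E\psi(w_i)-\psi(0)=\mathbb E[\phi_i\psi'(w_i)]$. Thus
$$\Delta_i=\theta\,\mathbb E_w\big[J\,\mathrm DF(S_w)[\phi_i\xi_i]\big].$$
Let $c\in\mathbb R^n$ be a unit vector, possibly depending on $X$, and let $Y=\sum_ic_i\phi_i\xi_i$. Since $\|Y\|_F\le b\sqrt\kappa$,
$$\sum_ic_i\Delta_i\le2\theta\,\mathbb E_w[J|Y|_\kappa]\le2\theta\,\mathbb E_w[J(b+\|Y\|)].$$

Apply Jensen's inequality under the probability density $J/m\le1/(4\delta)$, and then Lemma 2.1(c) conditionally on $X$. For $s>0$,
$$\frac sm\mathbb E_w[J\|Y\|]\le\log\frac{\mathbb E_we^{s\|Y\|}}{4\delta}\le L+2s^2b^2.$$
Optimizing over $s$ gives $\mathbb E_w[J\|Y\|]\le mb\sqrt{8L}$. Taking the supremum over $c$ and using (11), we find for every sample
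$$\sum_i(Q-Q_i)^2\le4e\,b^2(1+\sqrt{8L})^2\le121b^2L.$$

Let $\chi(s)=\log\mathbb Ee^{s(Q-\mathbb EQ)}$. Since $g(t)\le t^2$ for $|t|\le1$, inequality (3) gives $s\chi'(s)-\chi(s)\le121b^2Ls^2$ for $|s|\le1/(2b)$. Integrating $(\chi(s)/s)'$ from zero yields $\chi(s)\le121b^2Ls^2$ on that range. Write $\mu_a=\mathbb EQ(a)$. Markov's inequality at $s=\pm1/(11b)$ gives, for each sign,
$$\mathbb P\big(\pm(Q(a)-\mu_a)>22bL\big)\le e^{-L}\le\delta.\tag{12}$$

**Step 4: comparing quantiles.** We have $\mathbb P(W_w>t)=\mathbb EU(t)$. By (12), this is at most $a+\delta$ at $t=\mu_a+22bL$, and at least $a-\delta$ at $t=\mu_a-22bL$. Combining this with (9) and (10),
$$\begin{aligned}\mathbb P(nT>\mu_a+34bL)&\le a+(3n+6)\delta,\\ \mathbb P(nT>\mu_a-34bL)&\ge a-(3n+6)\delta.\end{aligned}\tag{13}$$

Put $a_\pm=\alpha\pm5\delta$. On $E$, (9) gives $Q(a_+)-12bL\le nr_\alpha^*\le Q(a_-)+12bL$. So by (12), with probability at least $1-3\delta$,
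$$\mu_{a_+}-34bL\le nr_\alpha^*\le\mu_{a_-}+34bL.$$
Let $\eta=\alpha/(8n)$, and note that $\eta\ge9n\delta>(3n+11)\delta$. By (13), $nr_{\alpha+\eta}\le\mu_{a_+}+34bL$ and $nr_{\alpha-\eta}\ge\mu_{a_-}-34bL$. Thus, with probability at least $1-3\delta$,
$$r_{\alpha+\eta}-68bL/n\le r_\alpha^*\le r_{\alpha-\eta}+68bL/n.\tag{14}$$

**Step 5: removing the change of level.** We claim that
$$r_{\alpha-\eta}\le r_{\alpha+\eta}+7b/n.\tag{15}$$
Replacing one pair $(X_i,v_i)$ changes $S_v-(\bar v-1)S$ by at most $6b+2\le7b$ in norm. Replace the pairs one at a time by independent copies. This produces variables $T_0,\dots,T_n$, each distributed as $T$, with $T_0$ and $T_n$ independent.

If $T_0\le t<T_n$, then some $T_k$ with $k\ge1$ lies in $(t,t+7b/n]$. With $\beta=\mathbb P(T>t)$, it follows that
$$\beta(1-\beta)\le n\,\mathbb P(t<T\le t+7b/n).$$
Take $t=r_{\alpha+\eta}$, so that $\beta\le\alpha+\eta$. If $\beta\le\alpha-\eta$, then (15) is immediate. Otherwise $\beta(1-\beta)\ge\alpha/4=2n\eta$, and so $\mathbb P(T>t+7b/n)\le\alpha-\eta$. This proves (15).

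By (14) and (15), with probability at least $1-3\delta$,
$$r_{\alpha-\eta}\le D_n^{(1)}\le r_\alpha+140bL/n.\tag{16}$$
This gives (5). It also gives $\mathbb P(T>D_n^{(1)})\le\alpha-\eta+3\delta\le\alpha-\alpha/(10n)$, which proves (4). ∎

### A.4 Proof of Corollary 3.3

Validity follows from (4) and Weyl's inequality. For (6), keep the notation of Appendix A.3. Apply Lemma 2.1(c) to $Y_i=(v_i-1)\xi_i$, with
$$a_i=2b,\qquad\tau_i=\tfrac{\varepsilon^2}3\big(\|\mathbb E\xi_i^2\|+n^{-2}\big).$$
Writing $\tau=\sum_i\tau_i$, we get $\mathbb Ee^{s\|\sum_iY_i\|}\le4\kappa e^{2s^2\tau}$ for $0<s\le1/(2b)$. Choose $s=\min(\sqrt{L/(2\tau)},1/(2b))$. With probability at least $1-\delta$,
$$\Big\|\sum_iY_i\Big\|\le\sqrt{8L\tau}+2bL\le2\varepsilon\sigma\sqrt{nL}+3bL.$$

Since $n(\hat M-\bar X_n)=\sum_iY_i-(\bar v-1)S$, Step 1 shows that
$$\|\hat M-\bar X_n\|\le\rho:=2\varepsilon\sigma\sqrt{L/n}+7bL/n$$
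except with probability $4\delta\le\eta$.

The oracle radius $\bar r_\alpha$ of $\bar X_n$ therefore satisfies $r_{\alpha+\eta}-\rho\le\bar r_\alpha\le r_{\alpha-\eta}+\rho$. By (15), $|\bar r_\alpha-r_\alpha|\le\rho+bL/n$. Together with (16), this places both radii within $2\rho+141bL/n$ of $\bar r_\alpha$, except with probability $7\delta\le\alpha/n^2$. This is (6).

The support of $\lambda_{\max}(G_{\Gamma_\star})$ is an interval, so its quantile function is continuous on $(0,1)$. The central limit theorem then gives $\sqrt n\,\bar r_\alpha\to z_\alpha(\Gamma_\star)$. The almost sure limits follow from (6) and the Borel–Cantelli lemma. ∎

### A.5 Proof of Lemma 4.1

Fix $A,B\in\mathcal S_d$ with $\|B\|\le1$. Write
$$k(z)=\operatorname{tr}e^{\theta(A+zB-rI)},\qquad\psi=k/(1+k),\qquad J=\psi(1-\psi).$$
By (2), $|k^{(j)}|\le\theta^jk$ on the real line. Hence $|\psi'|\le\theta J$ and $|J'|\le\theta J$. Also
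$$|\psi'''|=\Big|\frac{k'''}{(1+k)^2}-\frac{6k'k''}{(1+k)^3}+\frac{6(k')^3}{(1+k)^4}\Big|\le13\theta^3J.$$

Let $\gamma$ be standard normal. Every quadratic $\pi$ satisfies $\pi(1)=\mathbb E[\pi(\gamma)+\pi'(\gamma)]$. Apply this to the second-order Taylor polynomial of $\psi$ at zero, and bound the remainders using $J(z)\le J(1)e^{\theta(1+|z|)}$. This gives
$$\psi(1)-\mathbb E[\psi(\gamma)+\psi'(\gamma)]\le13\theta^3J(1)e^{1/8}\Big(\frac{e^{1/8}}6+\mathbb E\Big[\Big(\frac{|\gamma|^3}6+\frac{\gamma^2}2\Big)e^{|\gamma|/8}\Big]\Big).$$
By Cauchy–Schwarz, the expectation on the right is at most $(\sqrt{15}/6+\sqrt3/2)\sqrt{2e^{1/32}}<2.2$. So the right side is at most $40\theta^3J(1)$.

Subtracting $50\theta^2I$ from $A+B$ lowers $\log k(1)$ by $50\theta^3$. Since $\psi=h(\log k)$ and $\log h'$ is $1$-Lipschitz, this lowers $\Psi$ by at least $(1-e^{-50\theta^3})J(1)\ge40\theta^3J(1)$. Consequently
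$$\Psi(A+B-50\theta^2I)\le\mathbb E\big[\Psi(A+\gamma B)+\mathrm D\Psi(A+\gamma B)[B]\big].\tag{17}$$

Now fix the data, and put $A_{t-1}=S_{t-1}-50\theta^2(t-1)I$. If $R_t\succeq0$, then $G_{R_t}+\gamma\xi_t$ has covariance $R_{t-1}$. Apply (17) with $A=A_{t-1}+G_{R_t}$ and $B=\xi_t$, and average over $G_{R_t}$ to obtain
$$K_t\le K_{t-1}+\mathrm D_A\Phi(A_{t-1},R_{t-1})[\xi_t].$$
This also holds when $R_{t-1}\succeq0$ but $R_t\not\succeq0$, since then $K_t=0$ and the right side is at least $(1-\theta)K_{t-1}$. The last term is a predictable linear function of $\xi_t$, so its conditional mean is zero. Finally, if $R_{t-1}\not\succeq0$, then $K_{t-1}=K_t=0$. ∎

### A.6 Proof of Corollary 4.3

The entries of $\xi_t$ and of $\xi_t\otimes\xi_t-\Gamma_\star$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, almost surely
$$\|C^{\rm pilot}/m-\Gamma_\star\|+\|C_n/n-\Gamma_\star\|=O\big(\sqrt{(\log n)/m}\big)=o(m^{-1/3}).$$
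Also $d\ell/n=o(m^{-1/3})$. So eventually $C_n+4d\ell\,\mathrm{Id}\preceq\Gamma$ and $\|\Gamma-C_n\|\le2nm^{-1/3}$. It follows that
$$\sqrt nD_n^{(2)}=z_a(\Gamma/n)+o(1).$$
Finally, $\Gamma/n\to\Gamma_\star$ and $a\to\alpha$. The continuity of the limiting quantile function, noted in Appendix A.4, gives $z_a(\Gamma/n)\to z_\alpha(\Gamma_\star)$. ∎
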